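\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gV}{g^{\mathrm V}}

\title{Does the Analysis of Truncated On-Policy Distillation\\ Need Token Covariances?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Truncated On-Policy Distillation (STOPD) stops each student rollout at a random position and reweights the tokens that survive. Its main theorem, due to \citet{zhang2026}, states that the gradient sum is unbiased, gives the exact mean-square error of the normalized gradient, and bounds the variance sharply. Existing proofs of such formulas either regroup the covariances of all pairs of terms or decompose the estimator into orthogonal martingale increments. We give a shorter proof by \emph{backward merging}. Adding the last gradient of a rollout to the one before it lowers the mean-square error by an amount that is visible from a single expansion of a square. Repeating this step removes all randomness and gives the error of the whole batch about any target. We obtain the full theorem, with the same assumptions and constants, without using any outside result. We also shorten the proofs of the accompanying update-error bounds for Adam and Muon.
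\end{abstract}

\section{Introduction}
\label{sec:intro}

On-policy distillation (OPD) trains a student language model on its own rollouts, with a teacher scoring each token \citep{agarwal2024}. \citet{zhang2026} lower its cost with STOPD, which cuts each rollout at a random block boundary and divides each surviving token's loss by its survival probability. Their main theorem (Theorem~A.1 of that paper) describes the effect on the gradient. The gradient sum stays unbiased, the mean-square error splits into a truncation term and a normalization term, and the truncation term has a sharp bound in terms of the rollout lengths. Unbiasedness takes one line. The work lies in the error, because the tokens of a rollout share one cutoff and are therefore correlated. So we ask: \emph{can the exact error be found without computing these correlations?}

Existing proofs take one of two routes. Covariance proofs write the variance as a sum over pairs of positions and then rearrange that sum \citep{mcleish2011,rhee2015,vihola2018,zhang2026}. Martingale proofs rewrite the estimator in terms of increments, show that the increments are orthogonal, and compute their variances \citep{robins1992,tsiatis2006}. In both cases, one then adds the variances of the rollouts and moves the center from the mean to the target.

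We instead change the gradients one position at a time. \emph{Backward merging} removes the last gradient of a rollout and adds it to the preceding one. The complete gradient sum is unaffected, and only one of the three terms in the expanded mean-square error changes. Once every rollout has length one, nothing can be truncated and the estimator is a constant. Adding up the changes gives the error.

We use this argument to prove the main theorem in full, including its equality case. We then recover the update-error bounds for SGD, Adam, and Muon with their original coefficients. The theorem and the variance formula are not new, and the earlier proofs are already elementary. Our contribution is an argument with fewer steps; Section~\ref{sec:discussion} lists the steps that it removes.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Random truncation.}
Weighting by inverse inclusion probabilities goes back to \citet{horvitz1952}. For a randomly truncated series, it is known as Russian roulette \citep{lux1991,lyne2015}. \citet{tallec2017} and \citet{beatson2019} apply it to gradients. Random Prefix Cutting \citep{sang2026} and Prefix-Sampling PPO \citep{hwang2026} apply it to the policy updates of language models. STOPD \citep{zhang2026} applies it to generation in OPD, with blockwise cutoffs.

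\noindent\textbf{Covariance proofs.}
\citet[Section~2]{mcleish2011} computes the variance of a truncated series from the covariances of its terms. \citet{rhee2015} express the second moment through differences of squared remainders. \citet[Example~10]{vihola2018} gives a compact derivation of their formula, and the scalar form of the sum of squared tails in our Eq.~\eqref{eq:identity} appears in his Remark~20. \citet{zhang2026} reach that sum by splitting each covariance over the block boundaries and regrouping the resulting triple sum.

\noindent\textbf{Martingale and recursive proofs.}
In survival analysis, it is standard to represent an inverse censoring weight by a martingale \citep{robins1992,tsiatis2006}. In particle transport, the variance is obtained from recursive moment equations \citep{lux1991} or by applying the law of total variance to successive sampling events \citep{rovel2026}. \citet{tallec2017} prove unbiasedness by backward induction. These arguments are the closest to ours, since they also treat one position at a time.

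Backward merging applies this idea to the summands and keeps the cutoffs as they are. We have not seen the proof in this form elsewhere.

\section{Backward Merging}
\label{sec:method}

Section~\ref{sec:setting} recalls the estimator and the assumptions of \citet{zhang2026}. Section~\ref{sec:theorem} states their theorem and gives the complete proof.

\subsection{Training Procedure}
\label{sec:setting}

Fix a training step with batch size $B$, maximum length $L$, and block width $K$. Under full generation, rollout $i$ has length $T_i\in\{1,\ldots,L\}$, and the loss of its $t$th token has gradient $h_{i,t}\in\R^d$. Vanilla OPD uses the gradient $\gV$ given by
\[
G=\sum_{i=1}^B\sum_{t=1}^{T_i}h_{i,t},\qquad N=\sum_{i=1}^BT_i,\qquad \gV=G/N.
\]
STOPD draws an anchor $A_i$ uniformly from $\{0,\ldots,L-1\}$, sets the cutoff $S_i=\min\{K(\lfloor A_i/K\rfloor+1),L\}$, and generates $M_i=\min(T_i,S_i)$ tokens. For $1\le t\le L$, we have $S_i\ge t$ exactly when $A_i\ge K\lfloor(t-1)/K\rfloor$. Position $t$ receives the weight
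\[
w_t=\frac1{\Prob(S_i\ge t)}=\frac{L}{L-K\lfloor(t-1)/K\rfloor}.
\]
Let $\widehat G$ be the weighted sum of the observed token gradients, and let $\widehat N$ be the sum of their weights. STOPD uses $\widehat g=\widehat G/C$, where $C>0$ is determined by the training history.

The assumptions are as follows.
\begin{enumerate}
\item Given the prompt and the tokens so far, the law of the next token is the same for every generation budget.
\item The loss at position $t$ is a differentiable function of the parameters, determined by the prompt, the first $t$ tokens, and the local teacher feedback. Deleting later tokens does not alter it. Both methods use the same feedback randomness and the same differentiation rule.
\item Given the history, the anchors are uniform, independent of one another, and independent of the complete rollouts and their feedback. The weights and $C$ are not differentiated.
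\end{enumerate}
We write $\E_S$ for expectation over the anchors, with the history, the complete rollouts, and their feedback held fixed. Norms are Euclidean.

The weights start at $w_1=1$, and $w_{t+1}=w_t$ unless $K$ divides $t$. Their jumps at the block boundaries $bK<L$ define the variance profile $v$:
\begin{equation}
\alpha_b=w_{bK+1}-w_{bK}=\frac{LK}{(L-bK)(L-(b-1)K)},\qquad
v(T)=\sum_{b=1}^{\lfloor(T-1)/K\rfloor}\alpha_b(T-bK)^2.
\label{eq:v}
\end{equation}
Including the zero jumps, this reads $v(T)=\sum_{t=1}^{T-1}(w_{t+1}-w_t)(T-t)^2$.

\subsection{Gradient Preservation and Update Error}
\label{sec:theorem}

\begin{theorem}[Gradient preservation and error; \citealp{zhang2026}]
\label{thm:main}
Under conditions 1--3, there is a coupling of full and truncated generation in which the observed token gradients are the $h_{i,t}$ with $t\le M_i$. In this coupling,
\begin{equation}
\E_S\widehat G=G,\qquad \E_S\widehat N=N,\qquad \E_S\widehat g=\frac NC\,\gV.
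\label{eq:means}
\end{equation}
Put $V=\E_S\|\widehat G-G\|^2$. For every $C>0$,
\begin{equation}
\boxed{\E_S\|\widehat g-\gV\|^2=\frac V{C^2}+\left(\frac{N-C}{C}\right)^2\|\gV\|^2.}
\label{eq:mse}
\end{equation}
If all $\|h_{i,t}\|\le H$, then $V\le H^2\sum_iv(T_i)$, and hence
\begin{equation}
\E_S\|\widehat g-\gV\|^2\le\frac{H^2\sum_iv(T_i)}{C^2}+\left(\frac{N-C}{C}\right)^2\|\gV\|^2.
\label{eq:bound}
\end{equation}
Equality holds if $h_{i,1}=\cdots=h_{i,T_i}$ is a vector of norm $H$ for each $i$.
\end{theorem}

\begin{proof}
\emph{Preservation.}
Draw the complete rollouts, their feedback, and the anchors, and delete the tokens after position $M_i$. By conditions 1 and 3, each remaining token has the conditional law that truncated generation prescribes, so the result is a truncated run. By condition 2, its token gradients are the $h_{i,t}$. With $I_{i,t}=\ind\{S_i\ge t\}$, we therefore have
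\begin{equation}
\widehat G=\sum_{i=1}^B\sum_{t=1}^{T_i}w_tI_{i,t}h_{i,t},
\label{eq:estimator}
\end{equation}
and $\widehat N$ is the same sum with $1$ in place of $h_{i,t}$. Since $\E_S[w_tI_{i,t}]=1$, Eq.~\eqref{eq:means} follows.

\emph{Merging.}
Fix a target $y\in\R^d$, and regard Eq.~\eqref{eq:estimator} as defined for any array of fixed vectors, with one row per rollout. Suppose that row $i$ ends with the vector $r$ at position $t+1\ge2$. Remove $r$ and add it to the entry at position $t$. This leaves $G$ unchanged. Let $Y$ be $\widehat G-y$ without the contribution of $r$. Before the merge ($u=t+1$) and after it ($u=t$), the error $\E_S\|\widehat G-y\|^2$ equals
\begin{equation}
\E_S\|Y+w_uI_{i,u}r\|^2
=\E_S\|Y\|^2+2\bigl\langle\E_S[Y\mid S_i\ge u],\,r\bigr\rangle+w_u\|r\|^2.
\label{eq:merge}
\end{equation}
The middle term is the same for both values of $u$. Indeed, $Y$ involves row $i$ only up to position $t$, so either event $\{S_i\ge u\}$ retains all of those terms, and either event is independent of the other rows. The merge thus lowers the error by exactly $(w_{t+1}-w_t)\|r\|^2$.

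Merge until every row has length one. The vector that moves from $t+1$ to $t$ in row $i$ is the tail $R_{i,t}=h_{i,t+1}+\cdots+h_{i,T_i}$. At the end the estimator is the constant $G$, because $w_1I_{i,1}=1$. Hence the original array satisfies
\begin{equation}
\E_S\|\widehat G-y\|^2=\|G-y\|^2+\sum_{i=1}^B\sum_{t=1}^{T_i-1}(w_{t+1}-w_t)\|R_{i,t}\|^2.
\label{eq:identity}
\end{equation}

\emph{Error after normalization.}
Taking $y=G$ shows that the last sum is $V$. Taking $y=C\gV$ and dividing by $C^2$ gives Eq.~\eqref{eq:mse}. Finally, $w_{t+1}\ge w_t$ and $\|R_{i,t}\|\le H(T_i-t)$ give $V\le H^2\sum_iv(T_i)$, with equality when each row repeats one vector of norm $H$.
\end{proof}

\paragraph{Token counts.}
Setting $d=1$ and $h_{i,t}=1$ in Eq.~\eqref{eq:identity} gives $\operatorname{Var}_S(\widehat N)=\sum_iv(T_i)$. Outside the theorem, \citet{zhang2026} also use the form $v(T)=\sum_{s=1}^T(w_s-1)\{2(T-s)+1\}$. It follows from Eq.~\eqref{eq:v} by substituting $(T-t)^2=\sum_{s=t+1}^T\{2(T-s)+1\}$ and summing over $t<s$ first.

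\paragraph{Optimizer updates.}
Let $\Phi$ map a gradient to the parameter increment of SGD, Adam, or Muon, and let $\mathcal Q$ be global norm clipping. Appendix~\ref{app:optimizers} deduces from Eq.~\eqref{eq:mse} that
\begin{equation}
\E_S\bigl\|\Phi(\mathcal Q(\widehat g))-\Phi(\mathcal Q(\gV))\bigr\|^2
\le\Lambda_{\rm opt}^2\left\{\frac V{C^2}+\rho^2\|\gV\|^2\right\},
\qquad \rho=\frac{N-C}{C},
\label{eq:update}
\end{equation}
with the coefficients $\Lambda_{\rm opt}$ of \citet{zhang2026}.

\section{Discussion}
\label{sec:discussion}

The coupling, the computation of the means, and the final triangle inequality are as in \citet{zhang2026}. The difference lies in Eq.~\eqref{eq:identity}. We compare its proof with the shortest forms that we know of the two earlier routes. For a single rollout, drop the index $i$ and write $Z_t=w_tI_t$.

\noindent\textbf{Covariance proofs.}
The argument of \citet{rhee2015} and \citet{vihola2018} first computes $\E_S[Z_sZ_t]=w_{\min(s,t)}$. It then collects the pairs by their earlier position, which gives $\E_S\|\widehat G\|^2=\sum_tw_t(\|h_t\|^2+2\langle h_t,R_t\rangle)$, and recognizes the bracket as $\|R_{t-1}\|^2-\|R_t\|^2$. A summation by parts produces the jumps $w_{t+1}-w_t$. One can instead bound the covariance sum term by term, but the pairs must still be regrouped to reach $v(T)$. In Eq.~\eqref{eq:merge}, the jump and the squared tail appear directly, and no sum over pairs is formed.

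\noindent\textbf{Martingale proofs.}
This route checks that $Z_t$ is a martingale and sums by parts to get $\widehat G-G=\sum_t(Z_{t+1}-Z_t)R_t$. It then uses the orthogonality of the increments and computes $\E_S(Z_{t+1}-Z_t)^2=w_{t+1}-w_t$. One merge subtracts exactly one of these increments, so the two proofs rest on the same property of nested events. Merging, however, compares the errors before and after the subtraction. It never has to compute the variance of an increment or the product of two increments.

\noindent\textbf{Batches and normalization.}
Both earlier routes finish by cancelling two more kinds of cross terms: those between rollouts, and the one between the noise and the bias. In our proof, the other rollouts and the target are part of $Y$. The single observation about the middle term of Eq.~\eqref{eq:merge} covers them as well.

\noindent\textbf{Optimizers.}
For Adam, a one-line identity replaces a rational substitution and a case analysis of quartic and quadratic equations. For Muon's normalization and for clipping, one inner-product identity replaces an optimization over angles and radii and a Jacobian computation. The longer arguments of \citet{zhang2026} yield two facts beyond their stated propositions: a recipe for evaluating Adam's coefficient exactly, and the sharpness of Muon's normalization factor. We do not recover these. Nor do we revisit their separate results on the lagged denominator and on running time.

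\section{Conclusion}
\label{sec:conclusion}

Moving the last gradient of a rollout back by one position changes only one term of the mean-square error. Repeating this move gives the exact variance of STOPD, its error after normalization, and the sharp length-dependent bound from a single identity. The covariances between tokens never have to be computed.

\appendix

\section{Optimizer Update Error}
\label{app:optimizers}

This appendix proves Eq.~\eqref{eq:update} and Propositions~B.1 and~B.2 of \citet{zhang2026}. Theorem~\ref{thm:main} does not depend on it.

Fix the parameters, the optimizer state, and the step size $\eta>0$. For each optimizer and each reference gradient $y$, we give a finite coefficient $\Lambda(y)$ such that
\begin{equation}
\|\Phi(x)-\Phi(y)\|\le\Lambda(y)\|x-y\|\qquad\text{for all }x.
\label{eq:lipschitz}
\end{equation}
Decoupled weight decay drops out of the left side. If the parameters form disjoint blocks, adding the squared bounds shows that the largest block coefficient serves for the whole vector.

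The next lemma handles both clipping and Muon's normalization. It is a variant of the inner-product inequality of \citet{dunkl1964}, which corresponds to $\mu(s)=s$.

\begin{lemma}[Radial scaling]
\label{lem:radial}
Let $\mu:[0,\infty)\to(0,\infty)$ be such that $\mu(s)$ and $s/\mu(s)$ are nondecreasing. For $x,y$ in a Euclidean space, put $m=\mu(\|x\|)$ and $n=\mu(\|y\|)$. Then
\[
\left\|\frac xm-\frac yn\right\|\le\frac{2}{m+n}\,\|x-y\|.
\]
\end{lemma}

\begin{proof}
Let $X=x/m$ and $Y=y/n$. Since $2(x-y)=(m+n)(X-Y)+(m-n)(X+Y)$,
\[
2\langle x-y,X-Y\rangle=(m+n)\|X-Y\|^2+(m-n)(\|X\|^2-\|Y\|^2).
\]
The last product is nonnegative by the two monotonicity assumptions. The Cauchy--Schwarz inequality on the left gives the claim.
\end{proof}

Clipping with threshold $a>0$ and stabilizer $\delta\ge0$ is $\mathcal Q(x)=x/\mu(\|x\|)$, where $\mu(s)=\max\{1,(s+\delta)/a\}$. Here $\mu\ge1$ is nondecreasing, and so is $s/\mu(s)$, which equals $\min\{s,as/(s+\delta)\}$ for $s>0$. Lemma~\ref{lem:radial} shows that $\mathcal Q$ is nonexpansive. With $\Lambda_{\rm opt}=\Lambda(\mathcal Q(\gV))$, Eq.~\eqref{eq:lipschitz} then gives
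\[
\|\Phi(\mathcal Q(\widehat g))-\Phi(\mathcal Q(\gV))\|\le\Lambda_{\rm opt}\|\widehat g-\gV\|.
\]
The coefficient does not depend on the current anchors, so squaring and applying Eq.~\eqref{eq:mse} proves Eq.~\eqref{eq:update}. The same argument works without clipping, with $\mathcal Q$ the identity. It also works on a single parameter block, because Eq.~\eqref{eq:mse} holds for any subset of the coordinates. It remains to establish Eq.~\eqref{eq:lipschitz}.

\subsection{Stochastic gradient descent}

With previous momentum $\boldsymbol m$, the increment is $\Phi(x)=-\eta\{\beta\boldsymbol m+(1-\beta)x\}$. Thus Eq.~\eqref{eq:lipschitz} is an equality with $\Lambda=\eta|1-\beta|$. Plain SGD is the case $\beta=0$.

\subsection{Adam}

Consider step $k\ge1$ of Adam \citep{kingma2015}, with previous moments $m_j\in\R$ and $q_j\ge0$, decay rates $\beta_1,\beta_2\in[0,1)$, and stabilizer $\epsilon_{\mathrm A}>0$. Put $\eta_k=\eta/(1-\beta_1^k)$, $c_j=\beta_2q_j/(1-\beta_2^k)$, and $\nu=(1-\beta_2)/(1-\beta_2^k)$. The increment is $\Phi_{\mathrm A}(x)_j=-\eta_kF_j(x_j)$, where
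\[
F_j(z)=\frac{\beta_1m_j+(1-\beta_1)z}{\sigma_j(z)},\qquad
\sigma_j(z)=\sqrt{c_j+\nu z^2}+\epsilon_{\mathrm A}.
\]
At the reference $y$, the coefficients of \citet{zhang2026} are
\[
\lambda_j=\eta_k\sup_{z\ne y_j}\left|\frac{F_j(z)-F_j(y_j)}{z-y_j}\right|,\qquad
\Lambda_{\mathrm A}=\max_j\lambda_j.
\]

\begin{proposition}[Update error with Adam]
\label{prop:adam}
Each $\lambda_j$ is finite, and for all $x\in\R^d$,
\begin{equation}
\|\Phi_{\mathrm A}(x)-\Phi_{\mathrm A}(y)\|^2\le\sum_j\lambda_j^2(x_j-y_j)^2\le\Lambda_{\mathrm A}^2\|x-y\|^2.
\label{eq:adam}
\end{equation}
For $y=\gV$ and $V_j=\operatorname{Var}_S(\widehat G_j)$,
\[
\E_S\|\Phi_{\mathrm A}(\widehat g)-\Phi_{\mathrm A}(\gV)\|^2
\le\sum_j\lambda_j^2\left\{\frac{V_j}{C^2}+\rho^2(\gV_j)^2\right\}
\le\Lambda_{\mathrm A}^2\left\{\frac V{C^2}+\rho^2\|\gV\|^2\right\}.
\]
\end{proposition}

\begin{proof}
Clearing one denominator gives
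\[
\sigma_j(z)\{F_j(z)-F_j(y_j)\}=(1-\beta_1)(z-y_j)-F_j(y_j)\{\sigma_j(z)-\sigma_j(y_j)\}.
\]
Since $\sigma_j(z)-\epsilon_{\mathrm A}$ is the length of the vector $(\sqrt{c_j},\sqrt\nu\,z)$, the function $\sigma_j$ is $\sqrt\nu$-Lipschitz and is at least $\sqrt{c_j}+\epsilon_{\mathrm A}$. Therefore
\[
\lambda_j\le\eta_k\,\frac{1-\beta_1+\sqrt\nu\,|F_j(y_j)|}{\sqrt{c_j}+\epsilon_{\mathrm A}}<\infty.
\]
Equation~\eqref{eq:adam} follows from the definition of $\lambda_j$. For the last claim, set $x=\widehat g$, apply Eq.~\eqref{eq:mse} to each coordinate, and use $\sum_jV_j=V$.
\end{proof}

\subsection{Muon}

Muon \citep{jordan2024} acts on a matrix block, and all norms here are Frobenius norms. Given the previous momentum $\boldsymbol M$, a rate $\beta\in[0,1)$, and a stabilizer $\epsilon_{\mathrm M}>0$, it forms
\[
\boldsymbol R(x)=\beta^2\boldsymbol M+(1-\beta^2)x,\qquad
\boldsymbol X(x)=\frac{\boldsymbol R(x)}{\max\{\|\boldsymbol R(x)\|,\epsilon_{\mathrm M}\}}.
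\]
Its increment is $\Phi_{\mathrm M}(x)=-\eta\gamma\,\mathcal P_J(\boldsymbol X(x))$. Here $\gamma>0$ is a fixed shape factor, and $\mathcal P_J$ is the $J$-fold iterate, $J\ge0$, of $Z\mapsto\omega_1Z+\omega_3ZZ^\top Z+\omega_5(ZZ^\top)^2Z$, with fixed real $\omega_1,\omega_3,\omega_5$.

Let $f$ be the $J$-fold iterate of $s\mapsto\omega_1s+\omega_3s^3+\omega_5s^5$, and let $\mathsf D$ be the polynomial with $f(s)-f(t)=\mathsf D(s,t)(s-t)$. Write $\widetilde Z=\bigl(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\bigr)$ for the symmetric dilation of a matrix $Z$. At the reference $y$, put $Y=\boldsymbol X(y)$. The coefficient of \citet{zhang2026} is
\[
\Lambda_{\mathrm M}=\eta\gamma(1-\beta^2)\,\kappa\,\Gamma,\qquad
\kappa=\frac2{\max\{\|\boldsymbol R(y)\|,\epsilon_{\mathrm M}\}+\epsilon_{\mathrm M}},\qquad
\Gamma=\max_{\substack{|s|\le1\\t\in\operatorname{spec}\widetilde Y}}|\mathsf D(s,t)|.
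\]

\begin{proposition}[Update error with Muon]
\label{prop:muon}
The coefficient $\Lambda_{\mathrm M}$ is finite, and $\|\Phi_{\mathrm M}(x)-\Phi_{\mathrm M}(y)\|\le\Lambda_{\mathrm M}\|x-y\|$ for all $x$. For $y=\gV$, with all quantities restricted to the block,
\[
\E_S\|\Phi_{\mathrm M}(\widehat g)-\Phi_{\mathrm M}(\gV)\|^2\le\Lambda_{\mathrm M}^2\left\{\frac V{C^2}+\rho^2\|\gV\|^2\right\}.
\]
\end{proposition}

\begin{proof}
A polynomial is bounded on a compact set, so $\Gamma$ is finite. Put $X=\boldsymbol X(x)$. Lemma~\ref{lem:radial} with $\mu(s)=\max\{s,\epsilon_{\mathrm M}\}$ gives
\[
\|X-Y\|\le\kappa\|\boldsymbol R(x)-\boldsymbol R(y)\|=\kappa(1-\beta^2)\|x-y\|.
\]
For the polynomial iterations, we keep the standard eigenbasis argument used by \citet{zhang2026}; see also \citet{andersson2016}. Block multiplication gives $f(\widetilde Z)=\widetilde{\mathcal P_J(Z)}$. Let $\widetilde X\xi=s\xi$ and $\widetilde Y\chi=t\chi$ for unit vectors $\xi$ and $\chi$. Then $|s|$ is zero or a singular value of $X$, so $|s|\le\|X\|\le1$. Moreover,
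\[
\xi^\top\{f(\widetilde X)-f(\widetilde Y)\}\chi
=\{f(s)-f(t)\}\,\xi^\top\chi
=\mathsf D(s,t)\,\xi^\top(\widetilde X-\widetilde Y)\chi.
\]
Square this identity and sum over orthonormal eigenbases of $\widetilde X$ and $\widetilde Y$. Since $\|\widetilde Z\|=\sqrt2\,\|Z\|$, we get $\|\mathcal P_J(X)-\mathcal P_J(Y)\|\le\Gamma\|X-Y\|$. Combining the two bounds proves the pointwise claim, and Eq.~\eqref{eq:mse} gives the mean-square claim.
\end{proof}

\end{document}
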